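# Scheduling Many Chains of Unit Jobs on One Machine: Integrality Gap and Approximability for Nonnegative Revenues

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider $m$ chains of unit jobs that share one machine over $n$ time-slots. Each job earns an arbitrary nonnegative revenue depending on its slot, and $m$ is part of the input. We prove that the worst-case integrality gap of the time-indexed formulation studied by Arbib, Labbé and Servilio is $\Theta(\log n/\log\log n)$. The upper bound comes from a deterministic polynomial-time algorithm, whose ratio is $O(\log\ell/\log\log\ell)$ for chains of at most $\ell$ jobs. Unless P = NP, no polynomial-time algorithm has ratio $o(\log n/(\log\log n)^2)$. These results hold whether or not all the jobs must be scheduled. For scheduling all the jobs at minimum total cost, with nonnegative nondecreasing cost functions, we give a randomized $O(\log\log\ell)$-approximation.

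**Keywords:** One-Machine Scheduling, Time-indexed Formulation, Integrality Gap, Hardness of Approximation.

## 1 Introduction

This paper determines the strength of the natural linear relaxation of the following problem, and its approximability up to a factor $O(\log\log n)$.

**Problem 1** *We are given chains $J_1,\dots,J_m$ of unit jobs, time-slots $T=\{1,\dots,n\}$ and a revenue function $f_j:T\to\mathbb Q_{\ge0}$ for each job $j$. Assign distinct slots $C_j$ to the jobs, increasing along each chain, so as to maximize $\sum_j f_j(C_j)$.*

Following Arbib, Labbé and Servilio [1], we distinguish three variants. In the *partial* problem PSP$_m$, any initial part of each chain may be scheduled. In the *complete* problem CSP$_m$, every job must be scheduled. The *shuffling* problem ShP$_m$ is the complete problem with as many slots as jobs.

Revenues need not be monotone, but their sign matters. Negative revenues can forbid assignments, and then set packing becomes a special case.

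*Related problems and applications*

Chains model users who send ordered packets over a common channel [2]. If a chain may skip jobs, as in sequence alignment, the problem is a separable assignment problem and has a constant-factor approximation [12]. In Problem 1, a job that loses its preferred slot must still be processed before any successor can earn revenue. Our results show that this requirement costs an almost logarithmic factor.

*Literature*

For fixed $m$, dynamic programming solves the three variants in polynomial time. The study [1] describes the polytope of one chain, gives families of facets for two chains, and asks for results on $m>2$. When $m$ is part of the input, the complete problem is strongly NP-hard (Lenstra and Rinnooy Kan [14]), even for chains of two jobs (Horváth and Kis [13], who also give facets). We know of no earlier study of its approximability for arbitrary nonnegative revenues.

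For minimization, Efsandiari et al. [10] approximate the weighted number of late jobs under chain precedence within $O(\log k)$. Here $k$ is the number of distinct deadlines, which can be of order $n$. Their algorithm allows arbitrary processing times.

Several of our tools have earlier sources:

- Random selection followed by deletions is a standard method for packing problems [3, 5].
- Conflicts between one item that fills a resource and others that barely use it appear in lower bounds for packing integer programs [3, 8].
- Jobs acting at widely separated time scales were used for job shops by Feige and Scheideler [11], and turned into hardness proofs by Mastrolilli and Svensson [15].

*Motivation*

Facets are sought in order to improve a linear programming bound. It is therefore natural to ask how weak the bound can be, and how much any efficiently separable family of inequalities can improve it. We answer both questions for Problem 1 in the worst case.

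*This paper*

For nonnegative revenues, and for each of the three variants, we prove the following.

1. The time-indexed relaxation can be rounded in deterministic polynomial time with loss $O(\log\ell/\log\log\ell)$, where $\ell$ bounds the chain lengths.
2. Its integrality gap can be $\Omega(\log n/\log\log n)$. For PSP$_m$, this remains true after adding every valid inequality on two chains and every inequality of the stable set polytope of the conflict graph.
3. For some constant $c>0$, approximation within $c\log n/(\log\log n)^2$ is NP-hard.

The lower bounds use only 0-1 revenues, with at most one profitable slot per job.

We also give a randomized $O(\log\log\ell)$-approximation for minimizing nonnegative nondecreasing costs. For unit jobs, this improves exponentially on the worst case of the guarantee in [10].

Section 2 contains the formulation and preliminary facts. Section 3 treats PSP$_m$, and Section 4 treats CSP$_m$ and ShP$_m$.

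## 2 Formulation, basic properties and known results

Let $J_k=\{1,\dots,n_k\}$ and $M=\sum_k n_k\le n$. Let $\ell$ be the larger of 16 and $\max_k n_k$. Logarithms are in base 2. For a function $w$ on slots we write $w(I)=\sum_{t\in I}w(t)$, with $w=0$ outside $T$.

The relaxation of PSP$_m$ in [1] is

$$
\begin{aligned}
z=\max\ &\sum_{k,j,t} f^k_j(t)\,x^k_{jt} &&&&(1)\\
&\sum_t x^k_{jt}\le1 &&\text{for all }k,j &&(2)\\
&\sum_{k,j}x^k_{jt}\le1 &&\text{for all }t &&(3)\\
&\sum_{s\le t}x^k_{js}\le\sum_{s<t}x^k_{j-1,s} &&\text{for all }k,t\text{ and }j\ge2 &&(4)\\
&x\ge0. &&&&(5)
\end{aligned}
$$

For CSP$_m$ and ShP$_m$, constraints (2) are equations. The *integrality gap* of an instance is the ratio of $z$ to the optimal revenue.

A *track* $a$ is a schedule of an initial part of one chain. We write $S_a$ for its set of slots, and $w_a(t)$ for the revenue it earns in slot $t$. A *track system* is an indexed family of tracks with weights $\lambda_a\ge0$, such that the weights of each chain sum to at most 1 and

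$$\sum_{a:\,t\in S_a}\lambda_a\le1\qquad\text{for all }t.\tag{6}$$

We put $\mu(t)=\sum_a\lambda_aw_a(t)$, and call $\mu(T)$ the *value* of the system. The following is the known integrality of the one-chain formulation [1, 16].

**Observation 2.1** *A track system of value $z$ can be computed in polynomial time. If (2) are equations, each of its tracks schedules a whole chain.*

*Proof.* Take an optimal $x$, a chain $k$ and $\theta\in(0,1]$. Put job $j$ in the first slot $t$ with $\sum_{s\le t}x^k_{js}\ge\theta$, if there is one. By (4), this is a track. At most $nn_k+1$ tracks arise for the chain. Weight each by the measure of the set of $\theta$ that produce it. The tracks putting $j$ in $t$ then have total weight $x^k_{jt}$. □

Different tracks may use the same slot. To combine them, we keep some jobs in place and allow the others to move.

**Observation 2.2** *Let $X$ be a set of tracks of distinct chains, and let $A_a\subseteq S_a$ be a set of* anchors *for each $a\in X$. Suppose that every interval $H\subseteq T$ satisfies*

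$$\sum_{a\in X:\ A_a\cap H\ne\emptyset}|S_a\cap H|\le|H|.\tag{7}$$

*Then one can find in polynomial time a partial schedule of revenue at least $\sum_{a\in X}w_a(A_a)$ that uses no slot after the last anchor.*

*Proof.* Ignore the jobs that follow the last anchor of their track, and all tracks without anchors. Give the job that $a$ puts in slot $s$ the window $[s,d]$, where $d$ is the first anchor of $a$ with $d\ge s$.

By (7), at most $|H|$ windows lie inside any interval $H$. A union of windows is a disjoint union of maximal intervals, so Hall's condition holds. Hence the jobs can be matched to distinct slots in their windows.

An anchored job keeps its slot. The jobs between two consecutive anchors of a track remain between them, and the jobs before the first anchor remain before it. Reorder each such group within its slots to respect the chain. The moved jobs earn nonnegative revenue. □

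Our hardness proof starts from Label Cover. An instance consists of a bipartite graph $(U,V,E)$, an alphabet $\Sigma$ and maps $\pi_e:\Sigma\to\Sigma$. A labelling $\sigma$ of the vertices satisfies $e=(u,v)$ if $\pi_e(\sigma(u))=\sigma(v)$.

**Theorem 2.1** (Dinur and Steurer [9]) *For every constant $c>0$, given a Label Cover instance with $|U|,|V|,|E|,|\Sigma|\le N$, it is NP-hard to distinguish between the following cases:*

- *some labelling satisfies all the edges;*
- *no labelling satisfies more than a fraction $(\log N)^{-c}$ of the edges.*

## 3 PSP$_m$

### 3.1 Rounding

**Theorem 3.1** *For nonnegative revenues, a deterministic polynomial-time algorithm finds a solution of* PSP$_m$ *with revenue $\Omega(z\log\log\ell/\log\ell)$.*

Fix a track system and set

$$\Lambda=\lceil\log\ell\rceil+2,\qquad g=\lceil\tfrac14\log\Lambda\rceil,\qquad \varepsilon=2^{-g-4},\qquad\gamma=\frac{\varepsilon}{\sqrt\Lambda},\qquad p=\frac{g}{1000\Lambda}.$$

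Since $g\le2^{g-1}\le\Lambda^{1/4}$, we have

$$1/\varepsilon\le32\Lambda^{1/4},\qquad p\Lambda^{3/4}\le10^{-3}.\tag{8}$$

A *block of scale* $i\ge0$ is an interval $\{q2^i+1,\dots,(q+2)2^i\}$ with $q\in\mathbb Z$. It is *small* if $i<\Lambda$. Every slot lies in two blocks of each scale. By taking the least $i$ with $2^i\ge|H|$, we can enclose any interval $H$ in a block $I(H)$ with

$$2|H|\le|I(H)|<4|H|.$$

This block is small if $|H|\le2\ell$.

Let $I$ be a small block. A track $a$ is *dense* in $I$ if $|S_a\cap I|>\varepsilon|I|$, and it *dominates* $I$ if $w_a(I)>\gamma\mu(I)$. Let $D_a$ be the union of the small blocks dominated by $a$.

We choose a random set $X$ of tracks. Each chain selects at most one track, and selects $a$ with probability $p\lambda_a$. We require only that the choices of any three chains be independent.

For $b\in X$, let $Y_b(t)$ be the number of tracks of $X\setminus\{b\}$ that use slot $t$. The anchor set $A_b$ is obtained from $S_b$ by deleting every slot $t$ for which one of the following holds.

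- **(a)** $t\in D_a$ for some $a\in X\setminus\{b\}$.
- **(b)** $t$ lies in a small block $I$ such that $b$ is dense in $I$, $b$ does not dominate $I$, and $Y_b(I)>\varepsilon|I|$.
- **(c)** $t$ lies in an interval $H\subseteq T$ with $|H|\le2\ell$ and $Y_b(H)>(1-4\varepsilon)|H|$.
- **(d)** $t$ lies in an interval $H\subseteq T$ with $|H|>2\ell$ and $Y_b(H)>|H|/2$.

Rules (a) and (b) use revenue to decide between tracks that each need a sizeable part of an interval. This allows rule (c) to apply only to almost full intervals. Such an interval is crowded at many scales at once, which is the source of the saving of $\log\log\ell$.

**Lemma 3.1** *The anchors satisfy (7).*

*Proof.* The inequality is clear if at most one track has an anchor in $H$. Suppose that distinct tracks $a$ and $b$ do. It suffices to show $|S_b\cap H|+Y_b(H)\le|H|$.

If $|H|>2\ell$, both terms are at most $|H|/2$, the second by (d).

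Otherwise, let $I=I(H)$. Since $a$ has an anchor in $I$, rule (a) shows that $b$ does not dominate $I$. There are two cases.

- If $b$ is not dense in $I$, then $|S_b\cap H|\le4\varepsilon|H|$. Rule (c) gives $Y_b(H)\le(1-4\varepsilon)|H|$.
- If $b$ is dense in $I$, rule (b) gives $Y_b(H)\le4\varepsilon|H|$. Rule (c), applied to the anchor of $a$, gives $|S_b\cap H|\le Y_a(H)\le(1-4\varepsilon)|H|$. □

**Lemma 3.2** $\ \mathbb E\sum_{b\in X}w_b(A_b)\ge0.6\,p\,\mu(T)$.

*Proof.* Before the deletions, the expected revenue is $p\mu(T)$. We bound the fraction of this amount lost to each rule.

Conditionally on $b\in X$, the other chains choose pairwise independently, with their original probabilities. Under this conditioning, (6) gives

$$\mathbb E\,Y_b(t)\le p,\qquad \mathbb E\binom{Y_b(t)}2\le\frac{p^2}2.\tag{9}$$

*Rule (a).* Take a minimal family of dominated blocks with union $D_a$. It covers no point more than twice, so $\mu(D_a)\le2w_a(T)/\gamma$. The expected loss is therefore at most

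$$\sum_{a,b}p^2\lambda_a\lambda_b\,w_b(D_a)=p^2\sum_a\lambda_a\mu(D_a)\le\frac{2p}{\gamma}\,p\mu(T).$$

By (8), $2p/\gamma=2p\sqrt\Lambda/\varepsilon\le0.064$.

*Rule (b).* Fix a small block $I$. By (6), the tracks dense in $I$ have total weight at most $1/\varepsilon$. Those that do not dominate $I$ earn at most $\gamma\mu(I)$ each in it. Given $b\in X$, Markov's inequality bounds the probability of $Y_b(I)>\varepsilon|I|$ by $p/\varepsilon$. The expected loss is thus at most

$$\sum_{I\text{ small}}\frac p\varepsilon\cdot\gamma\mu(I)\cdot\frac p\varepsilon=\frac{2\Lambda p\gamma}{\varepsilon^2}\,p\mu(T)\le0.064\,p\mu(T).$$

*Rule (c).* Fix $b$ and $t$, and condition on $b\in X$. Define

$$O(s)=\max\{Y_b(s)-1,0\},\qquad Z=\sum_{i=0}^{\Lambda-1}2^{-i}\,Y_b\big(\{s:|s-t|<2^i\}\big).$$

By (9), $\mathbb E\,O(s)\le p^2/2$ and $\mathbb E Z\le2p\Lambda$. Consider the three events

1. $Y_b(t)\ge1$;
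2. $O(I)>\varepsilon|I|$ for some small block $I\ni t$;
3. $Z\ge g/2$.

Their probabilities are at most $p$, $\Lambda p^2/\varepsilon$ and $4p\Lambda/g$. By (8), these sum to less than $0.006$.

Suppose that (c) applies to $t$ through $H$ and that the first two events fail. We show that the third occurs. The number of slots $s\in H$ with $Y_b(s)\ge1$ is

$$Y_b(H)-O(H)>(1-4\varepsilon)|H|-\varepsilon|I(H)|\ge(1-8\varepsilon)|H|.$$

So fewer than $8\varepsilon|H|$ slots of $H$ have $Y_b(s)=0$. Since $t$ is one of them, $8\varepsilon|H|>1$.

As $16\varepsilon=2^{-g}$, at least $g$ integers $i$ satisfy $16\varepsilon|H|\le2^i\le|H|$, and all of them lie between $0$ and $\Lambda-1$. For each, choose a subinterval of $H$ of length $2^i$ containing $t$. At least half of its slots have $Y_b(s)\ge1$. Each such $i$ contributes at least $1/2$ to $Z$, so $Z\ge g/2$.

*Rule (d).* Keep the same conditioning. If (d) applies through $H$, then $I=I(H)$ satisfies $|I|>4\ell$ and $Y_b(I)>|I|/8$.

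For a fixed block $I$, the variable $Y_b(I)$ is a sum of pairwise independent terms in $[0,\ell]$, one for each other chain. Its mean is at most $p|I|\le|I|/16$, and its variance is at most $\ell p|I|$. Chebyshev's inequality gives

$$\Pr[Y_b(I)>|I|/8]\le256\,p\,\ell/|I|.$$

The lengths of the blocks are powers of two, and two blocks of each length contain $t$. Summing over $|I|>4\ell$ gives at most $256p\le0.256$.

The four fractions sum to at most $0.39$. □

*Proof of Theorem 3.1.* Start from the system of Observation 2.1, with $K$ tracks. Choose a prime $Q\ge\max\{m,2K/p\}$ of polynomial size, and round every weight down to a multiple of $1/(pQ)$. Each track is a feasible schedule, so $w_a(T)\le z$. The rounded system therefore has value at least $z/2$.

For each chain, allot disjoint sets of $pQ\lambda_a$ residues modulo $Q$ to its tracks. Draw a uniform polynomial of degree at most two over $\mathbb Z_Q$. Chain $k$ selects the track, if any, that owns the value of this polynomial at $k$. These choices are three-wise independent and have the required probabilities.

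Try all $Q^3$ polynomials. By Lemma 3.2, one of them yields anchors of revenue at least $0.3\,pz$. Lemma 3.1 and Observation 2.2 turn these anchors into a schedule. Finally, $p=\Theta(\log\log\ell/\log\ell)$. □

### 3.2 A matching integrality gap

Both lower bounds use the following construction. Fix integers $r\ge2$ and $L\ge1$.

A *0-frame*, or *leaf*, is an interval of $F_0=r$ slots. For $1\le h\le L$, an *$h$-frame* consists of $r^2$ consecutive pieces. Each piece is an *$h$-gap* of $3rF_{h-1}$ slots, followed by an $(h-1)$-frame. Each $h$-gap is divided into $r$ *lanes* of $3F_{h-1}$ slots. The length of an $h$-frame is $F_h=r^2(3r+1)F_{h-1}$, so

$$F_L\le r(4r^3)^L.\tag{10}$$

A *pattern* has a position $i\in\{1,\dots,r\}$ and is *full*, *thin* or *empty* at each level $h=1,\dots,L$. In an $L$-frame it occupies

- the $i$-th slot of every leaf;
- every $h$-gap entirely, if it is full at level $h$;
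- the $i$-th lane of every $h$-gap, if it is thin at level $h$.

Two patterns *clash* if, at some level, one is full and the other is thin.

A *copy* of a pattern in a given $L$-frame is a run of consecutive jobs of a chain, with one job for each occupied slot, in time order. A job associated with a leaf slot has revenue 1 in that slot. All other revenues are 0. A copy is *paid* at a leaf if the corresponding job earns its revenue.

**Lemma 3.3** *Suppose that two chains contain copies of clashing patterns in the same $L$-frame. Any partial schedule pays both copies at no more than a fraction $1/r^2$ of the leaves.*

*Proof.* Let the clash be at level $h$, and put $F=F_{h-1}$. We show that, within each $h$-frame, all the leaves paying both copies lie in one piece.

Suppose that two such leaves lie in pieces $q$ and $q+d$, with $d\ge1$. There are $d$ gaps of level $h$ between them, and the two copies have $d(3rF+3F)$ jobs associated with these gaps. By precedence, each of these jobs is scheduled between the two paid jobs of its own copy. All of them therefore lie in the $d$ gaps and the $(h-1)$-frames of pieces $q,\dots,q+d$. These contain only $3rFd+(d+1)F$ slots, which is too few because $d+1<3d$. □

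We shall combine this lemma with the inequality

$$s\le1+\binom s2\qquad(s=0,1,2,\dots),\tag{11}$$

applied to the number $s$ of copies paid at a leaf.

The *conflict graph* $G$ has a vertex for each variable. Two variables are adjacent if no partial schedule sets both to 1.

**Theorem 3.2** *For every sufficiently large $n$, there is an instance of* PSP$_m$ *with $n$ slots, 0-1 revenues and integrality gap $\Omega(\log n/\log\log n)$. The bound persists after adding all valid inequalities that involve at most two chains, and all inequalities valid for the stable set polytope of $G$.*

*Proof.* Take the largest $r$ with $5r(4r^3)^r\le n$. Then $r=\Theta(\log n/\log\log n)$. Let $L=m=r$. Chain $i$ is a copy of the pattern in position $i$ that is full at level $i$ and thin at every other level.

Each slot of the frame is occupied by at most two patterns, so $M\le2F_L$. By (10), we can place the frame in $T$ with at least $M$ slots before it and at least $M$ after it. Let $W$ be its number of leaves.

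Any two of the patterns clash. By Lemma 3.3 and (11), every schedule earns at most

$$W+\binom r2\frac W{r^2}\le\frac{3W}2.$$

Let $\chi^i$ be the schedule that runs chain $i$ alone on the slots of its pattern. The point $x=\frac12\sum_i\chi^i$ satisfies (2)–(5) and has value $rW/2$. So the gap is at least $r/3$.

On any two chains $i$ and $j$, the point $x$ agrees with $(\chi^i+\chi^j)/2$, a convex combination of schedules. Hence it satisfies every valid inequality on those chains.

Finally, consider two variables in the support of $x$. If they belong to the same chain, they do not conflict. If they belong to different chains and different slots, they do not conflict either, since all their predecessors fit before the frame. The edges of $G$ on the support of $x$ therefore form a matching. Thus $x$ is the average of the incidence vectors of two stable sets. □

Since $\ell\le n$ for $n\ge16$, Theorems 3.1 and 3.2 match, both in terms of $n$ and in terms of a bound on the chain lengths.

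### 3.3 Hardness of approximation

**Theorem 3.3** *There is a constant $c>0$ such that approximating* PSP$_m$ *within $c\log n/(\log\log n)^2$ is NP-hard, even for 0-1 revenues with at most one profitable slot per job.*

*Proof.* Take a Label Cover instance from Theorem 2.1 with soundness $\delta=(\log N)^{-2}$ and $N$ sufficiently large. Set

$$r=\left\lfloor\frac{\log N}{(\log\log N)^2}\right\rfloor,\qquad\kappa=\lceil2\log r\rceil,\qquad L=2r\kappa.$$

Then $\delta\le r^{-2}$ and $2^{-\kappa}\le r^{-2}$. By (10), $\log F_L=O(r\log^2r)=O(\log N)$.

*Patterns.* Index the levels by the triples $(i,s,\eta)$ with $1\le i\le r$, $1\le s\le\kappa$ and $\eta\in\{0,1\}$. For a word $\omega\in\{0,1\}^\kappa$, let $P(i,\omega)$ be the pattern in position $i$ that is

- full at the levels $(i,s,\omega_s)$;
- thin at the levels $(j,s,1-\omega_s)$ with $j\ne i$;
- empty at the other levels.

The patterns $P(1,\omega),\dots,P(r,\omega)$ occupy disjoint sets of slots. If $i\ne j$ and $\omega_s\ne\omega'_s$, then $P(i,\omega)$ and $P(j,\omega')$ clash at level $(i,s,\omega_s)$.

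*Tests.* Choose a prime $Q$ with $N\le Q\le2N$, and regard $\Sigma$ as a subset of $\mathbb Z_Q$. Let $\Phi$ be the family of maps

$$\varphi(\sigma)=\big((\alpha'\sigma+\beta')\bmod Q\big)\bmod2^\kappa,\qquad\alpha',\beta'\in\mathbb Z_Q,\ \alpha'\ne0,$$

whose values we read as words. Two distinct labels have the same image under at most a fraction $2^{-\kappa}$ of these maps [7].

Number the edges at each $v\in V$ from $0$ to $d_v-1$. A *test* is a tuple $(e,\alpha,\beta,\varphi)\in E\times\mathbb Z_Q^2\times\Phi$. Let $v$ be the end of $e$ in $V$. For $i=1,\dots,r$, the test determines the edge $e_i=(u_i,v)$ with number

$$\big((\alpha+i\beta)\bmod Q\big)\bmod d_v.$$

In a uniformly random test, $v$ occurs with probability $d_v/|E|$. Given $v$, the edges $e_1,\dots,e_r$ are pairwise independent, and each takes any given value with probability at most $\lceil Q/d_v\rceil/Q\le2/d_v$.

*The instance.* A *round* consists of one $L$-frame for each test. Arrange $R=r|\Sigma|$ rounds consecutively, and let $W$ be the total number of leaves.

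There is a chain for each pair $(u,i)\in U\times\{1,\dots,r\}$. It *takes part* in the frames whose test has $u_i=u$, so exactly $r$ chains take part in each frame.

The chain is a concatenation of $|\Sigma|$ *sections*, one for each label, in increasing order. Section $\sigma$ contains a copy of $P\big(i,\varphi(\pi_{e_i}(\sigma))\big)$ for every frame in which the chain takes part, over all the rounds and in time order.

With $M$ the total number of jobs, add $M$ slots before the rounds and $M$ after them. The instance has size $N^{O(1)}$.

*Satisfiable case.* Let $\sigma$ satisfy all the edges. Chain $(u,i)$ runs the sections preceding $\sigma(u)$ in the first $M$ slots, and runs section $\sigma(u)$ on the slots of its patterns. In each frame, all $r$ patterns have the same word $\varphi(\sigma(v))$, so they are disjoint. The revenue is $rW$.

*Unsatisfiable case.* Fix a partial schedule. Call a chain *mixed* in a round if two of its sections earn revenue in that round. Sections are processed in increasing order, so each chain is mixed in fewer than $|\Sigma|$ rounds. A chain earns at most 1 at each leaf of a frame in which it takes part, and it takes part in the same number of frames in every round. The revenue earned by chains while they are mixed is therefore at most $rW|\Sigma|/R=W$.

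Now fix a round. If chain $(u,i)$ earns revenue from exactly one section in this round, let $\sigma_i(u)$ be the label of that section. Otherwise choose $\sigma_i(u)$ arbitrarily. It remains to bound the revenue of the sections selected in this way.

Fix $i\ne j$. For $v\in V$, let $s_v$ be the largest number of edges $e=(u,v)$ on which $\pi_e(\sigma_i(u))$ takes a common value. Giving this value to $v$ satisfies $s_v$ edges, so $\sum_vs_v\le\delta|E|$. For a random test, conditioning on $v$ and $e_j$ gives

$$\Pr\big[\pi_{e_i}(\sigma_i(u_i))=\pi_{e_j}(\sigma_j(u_j))\big]\le\sum_{v:\,d_v>0}\frac{d_v}{|E|}\cdot\frac{2s_v}{d_v}\le2\delta.$$

Hence the selected copies in positions $i$ and $j$ have equal words in at most a fraction $2\delta+2^{-\kappa}$ of the frames. In all the other frames they clash. By Lemma 3.3, both are paid at no more than a fraction

$$2\delta+2^{-\kappa}+r^{-2}\le4r^{-2}$$

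of the leaves of the round. Applying (11) and summing over the rounds, the total revenue is at most

$$W+W\left(1+\binom r2\frac4{r^2}\right)\le4W.$$

An algorithm with ratio below $r/4$ would distinguish the two cases. Since $N\le n\le N^{O(1)}$, we have $r=\Theta(\log n/(\log\log n)^2)$. □

## 4 CSP$_m$ and ShP$_m$

### 4.1 Nonnegative revenues

In a complete schedule, the jobs that follow the last anchor of a chain must also be processed. We make room for them by using anchors in only half of the horizon.

**Theorem 4.1** *For nonnegative revenues, the guarantee of Theorem 3.1, the gap $\Omega(\log n/\log\log n)$ for the time-indexed relaxation, and the hardness of Theorem 3.3 all hold for* CSP$_m$ *and* ShP$_m$.

*Proof.* For the algorithm, assume $n\ge2$ and take a system of complete tracks from Observation 2.1. Each track extends to a complete schedule, by placing the other chains in order in the unused slots. Hence $w_a(T)\le z$. Round the weights as in the proof of Theorem 3.1, obtaining a system of value $z'\ge z/2$.

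If some track earns at least $z'/32$, extend it and stop. Otherwise the chains longer than $n/8$, of which there are at most seven, contribute less than $z'/4$.

Reversing time and all the chains if necessary, we may assume that at least $z'/2$ is earned in the first $\lceil n/2\rceil$ slots. Remove the tracks of the long chains, and truncate the other tracks to these slots. The resulting system has value $z''\ge z'/4$.

Apply the procedure of Section 3.1 to this system. If the selected chains have at most $\lfloor n/2\rfloor$ jobs in total, their unscheduled jobs fit in the last $\lfloor n/2\rfloor$ slots. The unselected chains can then be placed in order in the remaining slots. If the selected chains have more jobs, return any complete schedule.

Given $b\in X$, the second case requires the other selected chains to have more than $\lfloor n/2\rfloor-n/8\ge n/8$ jobs. Their expected number of jobs is at most $pn$, so this has probability at most $8p$. The expected revenue is therefore at least $(0.6-8p)pz''$. Enumerating the sample space makes the algorithm deterministic.

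For the lower bounds, note that the last $M$ slots carry no revenue in the instances of Theorems 3.2 and 3.3. Given a partial schedule, clear those slots and place all the unscheduled jobs there. This shows that the partial and complete optima coincide. Adding $n-M$ one-job chains of zero revenue gives a shuffling instance with the same optimum.

It remains to complete the fractional point of Theorem 3.2. Run each original chain with weight $1/2$ in its own part of the last $M$ slots. This makes (2) tight. The unused slot capacities then sum to $n-M$, and in the shuffling instance we divide each of them equally among the added jobs. □

### 4.2 Nondecreasing costs

Suppose now that every job must be scheduled and that we minimize $\sum_j c_j(C_j)$. The weighted number of late jobs and the total weighted tardiness are objectives of this form.

**Theorem 4.2** *For chains of at most $\ell$ unit jobs with nonnegative nondecreasing costs $c_j$, a randomized polynomial-time algorithm finds a complete schedule whose expected cost is $O(\log\log\ell)$ times the optimum.*

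We use the knapsack-cover inequalities [6] in the form for chains due to Efsandiari et al. [10]. The reduction to one covering problem per scale follows Bansal and Pruhs [4], and the repair step is in the spirit of quasi-uniform sampling [17].

*Proof.* Idle slots can be removed at no extra cost, so assume $n=M$.

*The relaxation.* For $1\le t<n$ and $1\le h\le n_k$, the *cell* $(k,t,h)$ stands for the event that the $h$-th last job $j$ of chain $k$ is completed after $t$. Its price is $c_j(t+1)-c_j(t)\ge0$. The cells *below* it are the cells $(k,t',h')$ with $t'\le t$ and $h'\le h$. A set of cells is *closed* if it contains all the cells below each of its members.

A schedule gives a closed set with $n-t$ cells at time $t$. Its cost is the price of this set plus the constant $\sum_jc_j(1)\ge0$.

Conversely, take a closed set with at least $n-t$ cells at each time $t$. Give each job as deadline the first time at which its cell is missing, or $n$ if there is none. The deadlines are nondecreasing along each chain, and at most $t$ of them are at most $t$. Scheduling by deadline, with ties broken in chain order, meets them all. So it suffices to find a cheap closed set of this kind.

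Let $y_k(t,h)\in[0,1]$ be nonincreasing in $t$ and $h$, and zero for $h>n_k$. For each $t$ and all integers $0\le B_k\le n_k$ with $D=n-t-\sum_kB_k>0$, impose

$$\sum_k\sum_{u=1}^Dy_k(t,B_k+u)\ge D.\tag{12}$$

If a schedule leaves $R_k$ jobs of chain $k$ after $t$, the left-hand side equals $\sum_k\min\{D,\max\{R_k-B_k,0\}\}$, which is at least $D$. For fixed $t$ and $D$, dynamic programming minimizes the left-hand side over the $B_k$. Hence a feasible $y$ of minimum price can be found in polynomial time.

Round its positive entries up to powers of two. This preserves the constraints and at most doubles the price. Denote the resulting price by $P$.

*Selection.* Let $\beta=\lceil384\ln(2\Lambda)\rceil$, with $\Lambda$ as in Section 3.1. Draw independent uniform thresholds $\theta_k\in(0,1]$, and select the cells with $\beta y_k(t,h)\ge\theta_k$. They form a closed set of expected price at most $\beta P$.

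The *base* cells, those with $\beta y_k(t,h)\ge1$, are always selected. Let $B_k(t)$ be the number of base cells of chain $k$ at time $t$.

*Segments.* For each scale $i\ge0$ with $2^i\le\ell$, define

$$h^i_k(t)=2^i\big(\lceil B_k(t)/2^i\rceil+1\big),\qquad\text{so that}\quad 2^i\le h^i_k(t)-B_k(t)\le2^{i+1}-1.$$

A *segment* of chain $k$ and scale $i$ is a maximal interval of times on which $h^i_k(t)$ is constant and $y_k(t,h^i_k(t))$ is constant and positive. The latter value is its *weight*, which is less than $1/\beta$. Its *tip* is the cell $(k,t,h^i_k(t))$ at its last time $t$. Its *price* is the price of the non-base cells below the tip. Let $\nu_i(t)$ be the total weight of the segments of scale $i$ containing $t$.

We claim that a closed set containing the base cells has enough cells if it satisfies the following condition.

(∗) For all $i$ and $t$, it contains the tips of at least $\lfloor8\nu_i(t)\rfloor$ segments of scale $i$ containing $t$.

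Fix $t$ with $D=n-t-\sum_kB_k(t)>0$. Group the terms of (12) according to $2^{i+1}-1\le u\le2^{i+2}-2$. By monotonicity, $\sum_i2^{i+1}\nu_i(t)\ge D$, where the sum is over the scales with $2^i\le D$.

A chain whose largest scale counted in (∗) is $i^*$ has at least $2^{i^*}\ge\sum_{i=0}^{i^*}2^{i-1}$ non-base cells at time $t$. So the number of non-base cells at time $t$ is at least

$$\sum_i2^{i-1}(8\nu_i(t)-1)\ge2D-D=D.$$

This proves the claim.

Next, for each scale $i$,

$$\sum_{\text{segments}}\text{weight}\times\text{price}\le4P.\tag{13}$$

Indeed, suppose that a non-base cell $(k,t,h)$ lies below a tip $(k,t',h')$. Then

$$h'\ge h>B_k(t)\ge B_k(t')>h'-2^{i+1},$$

which leaves at most two multiples of $2^i$ for $h'$. For each of them, the weights of the segments concerned are distinct powers of two, none larger than $y_k(t,h)$. The cell is therefore counted with total weight at most $4y_k(t,h)$.

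*Repair.* Fix a scale $i$. A time $t$ *fails* if the selected cells violate (∗) at $t$. Compute a cheapest family of segments that covers each failing $t$ at least $\lfloor8\nu_i(t)\rfloor$ times, and add all the cells below their tips. This covering problem has an interval matrix, so its linear relaxation is integral. We show that it is feasible and bound its expected optimum.

Associate two lists with each segment $\sigma$. The first consists of the segments containing its left endpoint, sorted by nonincreasing right endpoint. The second consists of those containing its right endpoint, sorted by nondecreasing left endpoint. Call $\sigma$ *flagged* if one of its lists has an initial part of some weight $\xi\ge1/48$ with fewer than $48\xi$ selected tips.

The segments of a list belong to distinct chains. Their tips are thus selected independently, each with probability $\beta$ times its weight. If $2^q\le48\xi<2^{q+1}$, then the shortest initial part of weight at least $2^q/48$ has fewer than $2^{q+1}$ selected tips. Its expected number of selected tips is at least $\beta2^q/48\ge2^{q+2}$. Chernoff's bound gives

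$$\Pr[\sigma\text{ is flagged}]\le2\sum_{q\ge0}e^{-\beta2^q/384}\le\frac2\Lambda.\tag{14}$$

Let $t$ fail, so that $\nu=\nu_i(t)\ge1/8$. Sort the segments containing $t$ by nonincreasing length, and take the shortest initial part of weight at least $\nu/3$. Its weight is at most $\nu/3+1/\beta\le\nu/2$.

Let $\sigma$ be any of the remaining segments. Every segment of the initial part meets $\sigma$ and is at least as long, so it contains an endpoint of $\sigma$. Hence, in one of the lists of $\sigma$, the segments containing $t$ have weight $\xi\ge\nu/6\ge1/48$. They form an initial part of that list, and fewer than $8\nu\le48\xi$ of their tips are selected. So $\sigma$ is flagged.

The flagged segments containing $t$ therefore have weight at least $\nu/2$. Give each flagged segment 16 times its weight, which is at most 1. This is a feasible fractional repair. By (13) and (14), its expected price is at most $128P/\Lambda$.

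There are at most $\Lambda$ scales, so the total expected price is at most $(\beta+128)P=O(P\log\log\ell)$. □

## 5 Conclusions

For nonnegative revenues, the time-indexed relaxation of PSP$_m$, CSP$_m$ and ShP$_m$ has worst-case integrality gap $\Theta(\log n/\log\log n)$. For PSP$_m$, even a complete description of the two-chain polytope, imposed on every pair of chains, would leave this order unchanged. The reduction of Section 3.3 also shows that, unless P = NP, no polynomial-time computable upper bound improves on this gap by more than a factor $O(\log\log n)$.

Two questions remain open:

- Where, between $\log n/(\log\log n)^2$ and $\log n/\log\log n$, does the approximation threshold of Problem 1 lie?
- Does the minimization problem of Section 4.2 have a constant-factor approximation?
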